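# The Price of Locality in Multi-Hop Video Streaming: An Inverse-Square Law for Long Symmetric Routes with Large Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost when the links of a video streaming route choose their transmission powers using only information from within $r$ hops. A server streams video of fixed quality over $H$ identical unreliable links in series, and at most $B$ slots of playtime are stored along the route. The power cost is a smooth, strictly convex function of the delivery probability, and outages are penalized enough to make streaming worthwhile. The *overhead* of a policy is its average cost minus the cost of carrying the stream at a constant rate. All results are limits as $B\to\infty$ with $H$ fixed.

We first solve the centralized problem. The least overhead is asymptotic to an explicit constant times $H(H+1)(2H+1)/B^2$. It is approached by an index policy whose indices are the drifts of non-colliding Brownian motions.

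Our main result is that, once $H$ exceeds a constant multiple of $r^2$, restricting the links to $r$-hop information raises the least overhead by a fraction of order exactly $1/r^2$. The constants do not depend on $H$ or $r$. The lower bound allows unlimited memory and shared randomness. The upper bound is attained by stationary policies that read only current queue lengths. For every $H$, reading the two queues adjacent to each link loses a factor of less than $12/\pi^2\approx1.22$.

## I. Introduction

Video that reaches a client through wireless relays passes through several unreliable links and several buffers. Each link can raise its power to make a delivery more likely. Together the links must keep the playback buffer from running empty, and they should do so cheaply.

Singh and Kumar [1], [2] showed that a price on power splits single-hop streaming into one Markov decision process (MDP) per client. For multi-hop routes, [1] proposes two ways to control a client's stream. Client-level policies read all of its buffers, while node-level policies read only the local one and need less communication. That paper does not identify the best client-level policy or compare the two classes. We find the former and quantify the loss from local information, for routes of identical links with large buffers.

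### A. Past Works

Berry and Gallager [3] showed that on one fading link the excess power at average delay $D$ is at least of order $D^{-2}$. Neely [4] matched this up to logarithms for downlinks. Single controlled queues are treated in [5], [6], and [6] removes the logarithm. For queues in series there are monotonicity results [7], constant-factor guarantees [8] and numerical methods [9].

In linear-quadratic networks that are uniformly stabilizable and detectable, the loss from $r$-hop information decays exponentially in $r$ [10]. Polynomial upper bounds are known for weakly interacting MDPs [11], and exponential upper and lower bounds for online convex optimization [12]. Limitations of local linear feedback on long chains are studied in [13]. We know of no earlier matching polynomial bounds that cover nonlinear controllers with memory.

Several of our ingredients are classical.

- The link between confining a diffusion and a principal eigenvalue goes back to Holland [14].
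- The eigenfunctions we use belong to the theory of non-colliding particles [15], [16]. Dyson's dynamics also arise as game equilibria in [17].
- Our local policies combine a truncated logarithmic interaction, as in [18], with an added quadratic term. A similar convexifying device is used in [19].
- Our lower bound uses a slowly varying displacement of Mermin–Wagner type. As in [20], it is adapted to the configuration so that it respects hard constraints.

### B. Challenges

The MDP has of order $B^H$ states, and its asymptotically optimal rule couples every link to every buffer. Truncating that rule changes the stationary distribution, so the truncation error has to be estimated under a new law, uniformly in $H$.

For a lower bound, the obstacle is the nonclassical information pattern [21]. A link can infer distant queues from its past observations, and other links can signal to it through their actions. The bound must cover every such scheme.

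### C. Our Contribution

The following hold in the model of Section II as $B\to\infty$.

1. Theorem 1 gives the exact constant in the optimal overhead, and an explicit index policy that approaches it.
2. Theorem 2 constructs stationary $r$-hop policies whose relative loss is $O(r^{-2}+H^{-1})$.
3. Theorem 3 shows that every $r$-hop policy has relative loss $\Omega(r^{-2})$ when $H\ge C_0r$, for a constant $C_0$.

Thus, on a long route, an information radius of order $\epsilon^{-1/2}$ is necessary and sufficient for coming within a fraction $\epsilon$ of the optimal overhead. Memory does not change this order.

## II. System Description

*Network Description.* Time is slotted. The links are numbered $1,\dots,H$, where link $1$ delivers to the client and link $H$ leaves the server. Each packet holds $T\ge2$ slots of playtime.

Let $y_k(t)$ be the playtime that has crossed link $k$ and has not yet been played. Put $y_0=0$, $y_{H+1}=B$ and $b_k=y_{k+1}-y_k$. Then $b_0$ is the playback buffer, $b_1,\dots,b_{H-1}$ are the relay queues, and $b_H$ is the server's unused credit in an end-to-end window of size $B$.

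In each slot, link $k$ chooses a delivery probability $p_k\in[0,\bar p]$. If $b_k<T$, the link is *blocked* and must choose $p_k=0$. Given the past, the deliveries $\xi_k(t)$ are independent Bernoulli$(p_k)$ variables. With the outage indicator $I(t)=1\{y_1(t)=0\}$,
$$y_k(t+1)=y_k(t)+T\xi_k(t)-1+I(t),\qquad y_k(0)=0,\qquad 1\le k\le H. \tag{1}$$

*Streaming Cost.* The power needed for delivery probability $p$ costs $c(p)$. An outage slot costs $\lambda_S$, and the start of an outage period costs a further $\lambda_O\ge0$. Let $J(\pi)$ be the limit superior of the expected average cost under a policy $\pi$.

*Assumptions.* With $\rho=1/T$, we assume throughout that
$$\rho<\bar p\le1,\qquad c\in C^2[0,\bar p],\qquad c''>0,\qquad \lambda_S>H\rho\,c'(\rho).$$
The last condition says that an outage costs more than the power it saves. An example is a delivery probability of $1-e^{-E}$ at power $E$, so that $c(p)=-\lambda_E\log(1-p)$ with $\bar p<1$.

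For $H=1$ this is the single client problem of [1], up to one slot of buffer space, with fixed video quality and continuously adjustable power.

## III. Problem Formulation

The *overhead* of a policy is $V(\pi)=J(\pi)-Hc(\rho)$.

**Definition 1.** Let $r\ge1$ be an integer.

- A *client-level policy* may use the whole past and may randomize.
- An *$r$-hop policy* chooses $p_k(t)$ as a function of $t$, of a random seed shared by all links, and of the history $\{y_j(s):|j-k|\le r,\ s\le t\}$. The seed is independent of the channels.
- A *node-level policy of radius $r$* chooses $p_k(t)$ as a fixed function of the current levels $\{b_j(t):k-r\le j<k+r\}$.

Let $V^\star\le V^{\rm hop}_r\le V^{\rm node}_r$ be the infima of the overhead over these three classes. The node-level policies of [1] read only $b_k$, and so are among those of radius $1$.

We use the scaling
$$n=H+1,\qquad \beta=\frac Bn,\qquad h=\frac{T-1}{\beta^2},\qquad \gamma=\tfrac12c''(\rho)(1-\rho)^2 .$$
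The scaled state $X=y/\beta$ lies in the closure of $D=\{0<x_1<\dots<x_H<n\}$. We put $x_0=0$ and $x_n=n$, and call $g_k=x_{k+1}-x_k$, $0\le k\le H$, the *gaps*. Let $R=\sum_k1/g_k$.

The scaled control $U$ is defined by
$$p_k=\rho+(1-\rho)U_k/\beta .$$
Outside outages, the increment of $X_k$ has conditional mean $hU_k$. Its variance is $h$ when $U_k=0$. One slot therefore corresponds to $h$ units of diffusion time.

## IV. The Large Buffer Limit

In this section constants may depend on $H$, but not on $B$.

Given a policy $\pi$, choose $t_B\ge B^{10}$ so that the expected average cost of the first $t_B$ slots is within $B^{-3}$ of $J(\pi)$. Let $t_0$ be an independent uniform slot among these, and let $(X^B,U^B)$ be the state and control in slot $t_0$. By telescoping, every function $f$ of the state satisfies
$$\mathbb E[\text{increment of } f \text{ in slot } t_0]=O(\|f\|_\infty B^{-10}). \tag{2}$$

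Let $\hat c(p)=c(p)-c(\rho)-c'(\rho)(p-\rho)$. It lies between two positive multiples of $(p-\rho)^2$. Taking $f=y_k$ in (2) gives $\mathbb Ep_k=\rho(1-\mathbb EI)+O(B^{-9})$. Hence
$$V(\pi)=\sum_k\mathbb E\hat c(p_k)+\big(\lambda_S-H\rho c'(\rho)\big)\mathbb EI+\lambda_O\mathbb P(\text{an outage starts})+O(B^{-3}). \tag{3}$$

**Lemma 1.** Suppose that $\beta^2V(\pi_B)\le\gamma K+o(1)$ along a sequence $B\to\infty$. Then $\mathbb E|U^B|^2=O(1)$ and $\mathbb EI=O(\beta^{-2})$. Along a subsequence, $(X^B,U^B)$ converges in law to a pair $(X,U)$ with $\mathbb E|U|^2\le K$ and
$$\mathbb E\big[\tfrac12\Delta f(X)+U\cdot\nabla f(X)\big]=0 \tag{4}$$
for every $f$ that is smooth near $\bar D$.

*Proof.* The first two bounds follow from (3), and they give tightness. Since $\beta^2\hat c(p_k)\to\gamma U_k^2$ locally uniformly in $U_k$, Fatou's lemma gives $\mathbb E|U|^2\le K$.

By (1) and Taylor's formula, the left side of (2) equals
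$$h\,\mathbb E\big[\tfrac12\Delta f+U^B\cdot\nabla f\big]+O\Big(\beta^{-1}\mathbb EI+\beta^{-2}\sum_k\mathbb E|p_k-\rho|+\beta^{-3}\Big).$$
The error is $O(\beta^{-3})$. Divide by $h$ and use the uniform integrability of $U^B$. ∎

Define
$$\psi(x)=\prod_k\sin\frac{\pi x_k}{n}\ \prod_{j<k}\sin\frac{\pi(x_k-x_j)}{2n}\,\sin\frac{\pi(x_k+x_j)}{2n},$$
with indices running over $1,\dots,H$. This function is positive on $D$. Since $\sin j\theta/\sin\theta$ is a polynomial of degree $j-1$ in $\cos\theta$, Vandermonde's formula shows that $\psi$ is a multiple of $\det[\sin(j\pi x_k/n)]$. Therefore
$$-\Delta\psi=\Lambda\psi,\qquad \Lambda=\frac{\pi^2}{n^2}\sum_{j=1}^Hj^2=\frac{\pi^2H}{3}\cdot\frac{2H+1}{2H+2}.$$
The *index* of link $k$ is $W_k=\partial_k\log\psi$, that is,
$$W_k(x)=\frac\pi n\cot\frac{\pi x_k}{n}+\frac{\pi}{2n}\sum_{j\ne k}\Big[\cot\frac{\pi(x_k-x_j)}{2n}+\cot\frac{\pi(x_k+x_j)}{2n}\Big]. \tag{5}$$

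**Lemma 2.** The pair in Lemma 1 satisfies $X\in D$ almost surely, and
$$\sum_k\mathbb Eg_k^{-2}\le16\,\mathbb E|U|^2,\qquad \mathbb E|U|^2=\Lambda+\mathbb E|U-W(X)|^2 .$$

*Proof.* Put $U_0=U_n=0$ and take $f=\log(g_k+a)$ in (4), with $a>0$. As $|\nabla g_k|\ge1$, the Cauchy–Schwarz inequality gives
$$\mathbb E(g_k+a)^{-2}\le4\,\mathbb E(U_{k+1}-U_k)^2 .$$
Letting $a\downarrow0$ proves that $X\in D$ and gives the first bound. Since $|W|\le CR$, we also get $\mathbb E|W|^2<\infty$.

Next take $f=\log(\psi+a)$. Then $\nabla f=W\psi/(\psi+a)$ and $\Delta f=-\Lambda\psi/(\psi+a)-|\nabla f|^2$. Dominated convergence gives $2\mathbb E[U\cdot W]=\Lambda+\mathbb E|W|^2$, which is the stated identity. ∎

We now turn functions on $D$ into streaming policies. Call a smooth $\phi>0$ on $D$ *regular* if $\phi R$ and $|\nabla\log\phi|/R$ are bounded. Put
$$\mathcal E(\phi)=\frac{\int_D|\nabla\phi|^2}{\int_D\phi^2},\qquad \phi_\varepsilon=\phi\,e^{-\varepsilon R}.$$

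**Definition 2.** Let $\hat x\in D$ have gaps $(b_k+B^{2/3})/(\beta+B^{2/3})$. Under the *index policy* $\pi(\phi,\varepsilon)$, each unblocked link uses $U_k=\partial_k\log\phi_\varepsilon(\hat x)$.

Note that $\partial_kR=g_k^{-2}-g_{k-1}^{-2}$. So this policy is node-level of radius $r$ whenever each $\partial_k\log\phi$ depends only on $g_{k-r},\dots,g_{k+r-1}$.

**Lemma 3.** If $\phi$ is regular, then
$$\lim_{\varepsilon\downarrow0}\lim_{B\to\infty}\beta^2V(\pi(\phi,\varepsilon))=\gamma\,\mathcal E(\phi).$$

*Proof.* Fix $\varepsilon$, let $u=\nabla\log\phi_\varepsilon$, and evaluate all functions at $\hat x$. We have $R\le CB^{1/3}$ and $|u|\le CR^2=o(\beta)$, so the policy is feasible for large $B$.

We bound the drift of $R$. Since $\sum_k|\partial_kR|\ge\max_k g_k^{-2}-\min_k g_k^{-2}\ge R^2/n^2-1$, there is $a>0$ such that
$$u\cdot\nabla R\le CR^3-aR^4 .$$
At a blocked link, $-2\beta\le U_k-u_k\le0$. Also $g_k\le g_{k-1}+T/\beta$ there, so $\partial_kR\ge-CR^3/\beta$. Blocking therefore adds at most $CR^3$ to $U\cdot\nabla R$. An outage adds a positive multiple of $\sum_k\partial_kR=g_H^{-2}-g_0^{-2}$ to the drift. This is nonpositive, because $b_0=0$.

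One slot changes each gap by a factor $1+o(1)$, and the Hessian of $R^6$ is $O(R^8)$. Hence the mean increment of $R^6$ is at most $\beta^{-2}(C-a'R^9)$ for some $a'>0$. By (2), $\mathbb ER^9\le C$.

Blocking or outage forces $R^3\ge B/C$, so these events have probability $O(B^{-3})$. Moreover $|U^B|\le CR^3$ in every state, so $\mathbb E|U^B|^3\le C$. By (3), Lemma 1 applies. Every subsequential limit has $U=u(X)$, and $\beta^2V\to\gamma\,\mathbb E|u(X)|^2$ along that subsequence.

To identify the law $\nu$ of $X$, we use a theorem of Bogachev and Röckner [22]. Suppose that $u\in L^2(\nu)$ and $\int(\frac12\Delta f+u\cdot\nabla f)\,d\nu=0$ for all $f\in C_c^\infty(\mathbb R^H)$. Then $\nu$ has a density $m$ with $\sqrt m\in W^{1,2}$, and $\nabla m/(2m)$ is the orthogonal projection of $u$ onto the closure in $L^2(\nu)$ of the gradients of test functions.

Extended by zero, $\phi_\varepsilon$ is $C^1$, and $\nabla\log(\phi_\varepsilon+a)\to u$ in $L^2(\nu)$ as $a\downarrow0$. So $u$ equals its own projection. Thus $\sqrt m/\phi_\varepsilon$ has zero gradient on $D$, which gives $m\propto\phi_\varepsilon^2$ and $\mathbb E|u(X)|^2=\mathcal E(\phi_\varepsilon)$.

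Finally, $|\nabla\phi_\varepsilon|\le C\phi R$ uniformly in $\varepsilon$. Hence $\mathcal E(\phi_\varepsilon)\to\mathcal E(\phi)$ by dominated convergence. ∎

## V. Solution of the Client-Level Problem

**Theorem 1.** Under the assumptions of Section II, for every $H\ge1$,
$$\lim_{B\to\infty}B^2V^\star=\frac{\pi^2}{12}\,c''(\rho)(1-\rho)^2\,H(H+1)(2H+1).$$
The index policy $\pi(\psi,\varepsilon)$ attains this value as $B\to\infty$ and then $\varepsilon\downarrow0$.

*Proof.* Lemmas 1 and 2 give $\liminf\beta^2V^\star\ge\gamma\Lambda$. The function $\psi$ is regular and $\mathcal E(\psi)=\Lambda$, so Lemma 3 gives the matching upper bound. Now substitute $B=n\beta$. ∎

By (5), the positions $x_j$ repel each other with a force of about $1/|x_k-x_j|$. The remaining sections measure what is lost when distant positions cannot be observed.

## VI. Near-Optimal Node-Level Policies

We keep the repulsion within $r$ hops, and replace the remaining repulsion by linear springs of range $r$. The construction is carried out on a ring, where symmetry fixes the mean gaps, and the ring is then cut open. Constants in this section are absolute.

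Let $N=n+r$. Consider increasing sequences with $x_{k+N}=x_k+N$, up to translation. Their gaps $g_0,\dots,g_{N-1}$ range over a simplex. Define
$$\Phi=\prod_{k=0}^{N-1}\prod_{d=1}^r(x_{k+d}-x_k)\exp\Big(-\frac\mu2(x_{k+d}-x_k-d)^2\Big),\qquad \mu=\frac1r\sum_{d>r}\frac1{d^2}.$$
Note that $1/(2r^2)\le\mu\le1/r^2$. Let $u_k=\partial_k\log\Phi$, and take expectations under the density proportional to $\Phi^2$.

**Lemma 4.** For every $k$, $\ \mathbb Eu_k^2\le\pi^2/3+C/r^2$.

*Proof.* Let $\Psi=\prod_{0\le j<k<N}\sin(\pi(x_k-x_j)/N)$ and $w_k=\partial_k\log\Psi$. The function $\Psi$ is a multiple of $\det[e^{2\pi imx_k/N}]$, where $m=-\frac{N-1}2,\dots,\frac{N-1}2$. Hence
$$-\sum_k(\partial_kw_k+w_k^2)=-\frac{\Delta\Psi}\Psi=\frac{\pi^2(N^2-1)}{3N}.$$
Integration by parts gives $2\mathbb E[u_kw_k]=-\mathbb E\partial_kw_k$. There is no boundary term, because $\Phi^2$ contains the factor $\prod_k g_k^2$. By cyclic symmetry,
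$$\mathbb Eu_k^2\le\pi^2/3+\mathbb E(u_k-w_k)^2 .$$

Fix $k$, and write $s_d^+=x_{k+d}-x_k$ and $s_d^-=x_k-x_{k-d}$. The partial fraction expansion of the cotangent gives $w_k=\sum_{d\ge1}(1/s_d^--1/s_d^+)$. We use the identity
$$\frac1s=\frac1d-\frac{s-d}{d^2}+E_d(s),\qquad E_d(s)=\frac{(s-d)^2}{d^2s}.$$
It gives
$$u_k-w_k=\Big[\mu\sum_{d\le r}(s_d^+-s_d^-)-\sum_{d>r}\frac{s_d^+-s_d^-}{d^2}\Big]+\sum_{d>r}\big(E_d(s_d^+)-E_d(s_d^-)\big). \tag{6}$$
We show that both parts have $L^2$ norm at most $C/r$.

*Concentration.* Put $v_j=x_j-j$, translated so that $\sum_{j=0}^{N-1}v_j=0$. By symmetry, $\mathbb Ev=0$. The density is $\exp(-\frac12v^\top Av)$ times a log-concave function. Here $A$ is circulant, with eigenvalues
$$A(\theta)=8\mu\sum_{d\le r}\sin^2\frac{d\theta}2\ \ge\ C^{-1}\min(r\theta^2,1/r),\qquad \theta\in\tfrac{2\pi}N\mathbb Z\cap(-\pi,\pi].$$
The Brascamp–Lieb inequality [23] states that multiplying a Gaussian density by a log-concave function does not increase the variance of any linear statistic. Apply it to all exponential tilts of our density. For a statistic $Z=\sum_da_dv_{k+d}$ with symbol $a(\theta)=\sum_da_de^{id\theta}$, we obtain
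$$\mathbb Ee^{tZ}\le e^{t^2\sigma^2/2}\quad(t\in\mathbb R),\qquad \sigma^2=\frac1N\sum_{\theta\ne0}\frac{|a(\theta)|^2}{A(\theta)}. \tag{7}$$
If the summand is bounded by a decreasing function of $|\theta|$, then $\sigma^2$ is at most the integral of that function over $(0,\pi)$.

*The linear part.* By the choice of $\mu$, the bracket in (6) has symbol
$$a(\theta)=4\sum_{d>r}\frac{\sin^2(d\theta/2)}{d^2}-4\mu\sum_{d\le r}\sin^2\frac{d\theta}2=2\mu\sum_{d\le r}\cos d\theta-2\sum_{d>r}\frac{\cos d\theta}{d^2}.$$
The first form gives $|a|\le C|\theta|$. Summation by parts in the second gives $|a|\le C/(r^2|\theta|)$. Hence $|a|^2/A\le C\min(r^{-1},r^{-3}\theta^{-2})$, and $\sigma^2\le C/r^2$.

*The remainder.* Let $d>r$ and $s=s_d^\pm$. For $Z=s-d$ we have $|a|^2\le\min(d^2\theta^2,4)$, so $\sigma^2\le C(d/r+r)\le Cd$. By (7),
$$\mathbb E(s-d)^4\le Cd^2,\qquad \mathbb P(s<d/2)\le e^{-d/C}.$$
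The event $\{s\ge d/2\}$ therefore contributes at most $Cd^{-4}$ to $\mathbb EE_d(s)^2$. On its complement, $E_d(s)\le1/g$, where $g$ is one of the gaps that make up $s$.

Marginals of log-concave functions are log-concave [23]. So $g$ has a density of the form $t^2$ times a log-concave function, and its mean is $1$. The ratio of this density to the Gamma density $\frac{27}2t^2e^{-3t}$, which also has mean $1$, is log-concave. Unless the two densities agree, their difference thus has sign pattern $-,+,-$. It follows that $g$ is smaller than the Gamma variable in the convex order [24], and so $\mathbb Eg^{-5/2}\le C$. By Hölder's inequality,
$$\mathbb E[g^{-2};\,s<d/2]\le Ce^{-d/C}.$$
Thus $\|E_d(s)\|_2\le C/d^2$. Summing over $d>r$ completes the proof. ∎

**Theorem 2.** Under the assumptions of Section II, for all $H,r\ge1$,
$$\limsup_{B\to\infty}\frac{V_r^{\rm node}}{V^\star}\le\min\Big\{\frac{12-3/n}{\pi^2},\ \Big(1+\frac1{2H+1}\Big)\Big(1+\frac C{r^2}\Big)\Big\},$$
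where $C$ is an absolute constant.

*Proof.* By Lemma 3 and Theorem 1, it suffices to bound $\mathcal E(\phi)/\Lambda$ for regular functions $\phi$ whose index policies have radius $r$.

For the first bound take $\phi=\prod_kg_k^{3/2}$, so that $\partial_k\log\phi=\frac32(1/g_{k-1}-1/g_k)$. Under $\phi^2$, the vector $g/n$ is Dirichlet with all parameters equal to $4$. Hence $\mathbb Eg_k^{-2}$ and $\mathbb E(g_{k-1}g_k)^{-1}$ equal $(4n-1)(4n-2)/n^2$ times $1/6$ and $1/9$, respectively. This gives
$$\mathcal E(\phi)=\frac{H(4n-1)(2n-1)}{2n^2}=\frac{12-3/n}{\pi^2}\,\Lambda .$$

For the second bound, condition the ring on the $r$ gaps $g_n,\dots,g_{N-1}$. Let $S=g_0+\dots+g_H$, which these gaps determine, and let $Y$ be the conditional mean of $\sum_{k=1}^Hu_k^2$. Define $\phi$ on $D$ by evaluating $\Phi$ at the free gaps multiplied by $S/n$, with the other $r$ gaps frozen.

This function is regular, and $\mathcal E(\phi)=(S/n)^2Y$. The frozen gaps separate the two ends of the route, so the index policy of $\phi$ has radius $r$. Since $\mathbb ES=n$, Hölder's inequality gives
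$$\mathbb E\big[\big((S/n)^2Y\big)^{1/3}\big]\le(\mathbb EY)^{1/3}.$$
By Lemma 4, some choice of the frozen gaps has $\mathcal E(\phi)\le H(\pi^2/3+C/r^2)$. Divide by $\Lambda$. ∎

## VII. A Lower Bound for All $r$-Hop Policies

By Lemma 2, a nearly optimal link must nearly know its index. We construct two likely trajectories that look the same to one link, although its indices on them differ by order $1/r$.

For $x\in D$ and $1\le i\le H$, define
$$M_i=\max_{0\le j\le n,\ j\ne i}\frac{|j-i|}{|x_j-x_i|},\qquad \Gamma_i=1+M_i^2+W_i^2 .$$

**Lemma 5.** With an absolute constant $C$:

(i) $\sum_iM_i^2\le C\sum_kg_k^{-2}$.

(ii) For $a>0$, the sum of $(x_j-x_i)^{-2}$ over all $j$ with $|x_j-x_i|\ge a$ is at most $4M_i/a$.

(iii) $W_i=\sum_{1\le j\le H,\,j\ne i}(x_i-x_j)^{-1}+Q_i$, where $\sum_j|\partial_jQ_i|\le Cn/\min(x_i,n-x_i)^2$.

*Proof.* By convexity, $|j-i|/|x_j-x_i|$ is at most the average of $1/g$ over the gaps between $i$ and $j$. So (i) follows from the Hardy–Littlewood maximal inequality.

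The sum in (ii) is at most $2\int_0^\infty\min(1/a,M_i/t)^2dt=4M_i/a$.

For (iii), differentiate (5). The function $\sin^{-2}\theta-\theta^{-2}$ is bounded for $|\theta|\le\pi/2$. The sines of $\pi x_i/n$ and of $\pi(x_i+x_j)/(2n)$ are at least $\min(x_i,n-x_i)/n$. ∎

**Theorem 3.** Under the assumptions of Section II, there are $\kappa,C_0>0$, depending only on $c(\cdot)$ and $T$, such that for all $r\ge1$ and $H\ge C_0r$,
$$\liminf_{B\to\infty}\frac{V_r^{\rm hop}}{V^\star}\ge1+\frac{\kappa}{4r^2}.$$

*Proof.* Below, $C$ depends only on $c(\cdot)$ and $T$. We choose a large constant $A$, then a large $C_0$ and a small $\eta\le1$, and then a small $\kappa\le1$. The constant $C_A$ may also depend on $A$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $B\to\infty$ with everything else fixed.

The policy classes grow with $r$. So we may assume $r\ge A^3$, at the price of changing $\kappa$ and $C_0$. Put
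$$s=\frac r{4A}\ge1,\qquad \tau=\frac r{A^3}\ge1 .$$
Suppose that, along a sequence $B\to\infty$, there are $r$-hop policies with
$$\beta^2V(\pi_B)\le\gamma\big(\Lambda+\kappa H/r^2\big). \tag{8}$$
Since $\Lambda<4H$, it suffices to derive a contradiction. Pass to the limit $(X,U)$ of Lemma 1. Lemmas 2 and 5(i) give
$$\mathbb E|U-W|^2\le\kappa H/r^2,\qquad \sum_i\mathbb E\Gamma_i(X)\le CH. \tag{9}$$

We examine the window of $\tau/h$ slots that starts at $t_0$, rounding $\tau$ to a multiple of $h$. Write $X(t),U(t)$ for the state and control in slot $t_0+t/h$. Integrals denote sums over slots with weight $h$. For each $t\le\tau$, the law of $(X(t),U(t))$ is within $O(B^{-8})$ in total variation of that of $(X^B,U^B)$.

*Step 1: the gaps stay positive.* Let $D_\varepsilon=\{x:\min_kg_k\ge\varepsilon\}$ and $f=\log(g_j+\varepsilon)$. Taylor's formula and Doob's inequality give
$$\mathbb E\sup_{t\le\tau}|f(X(t))|\le C'\big(1+\mathbb E|U^B|^2+\mathbb E(g_j(X^B)+\varepsilon)^{-2}\big)+o(1),$$
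where $C'$ does not depend on $\varepsilon$ or $B$. Outages contribute $o(1)$, since the window contains $O(1)$ of them in expectation.

By Lemmas 1 and 2, the limit superior of the right side is bounded uniformly in $\varepsilon$. A gap below $\varepsilon<1/2$ forces $|f|\ge|\log2\varepsilon|$. We can therefore fix $\varepsilon$ so that, for large $B$, the state stays in $D_\varepsilon$ throughout the window with probability at least $0.99$.

*Step 2: the controls are close to the indices.* Along a further subsequence, let
$$e_j=\lim_B\mathbb E\big[(U_j^B-W_j(X^B))^2;\ X^B\in D_{\varepsilon/4}\big].$$
We claim that $\sum_je_j\le C\kappa H/r^2$. Take $K\ge\max_{D_{\varepsilon/4}}|W|$. By (9) and weak convergence, the event $\{|U^B|\le K\}$ contributes at most $\kappa H/r^2$.

On $\{|U^B|>K\}$ we have $|U^B-W|^2\le4|U^B|^2\le C\beta^2\sum_k\hat c(p_k)$. By (3) and (8),
$$\limsup_B\beta^2\,\mathbb E\Big[\sum_k\hat c(p_k);\,|U^B|>K\Big]\le\gamma\big(\Lambda+\kappa H/r^2-\mathbb E[|U|^2;|U|<K]\big).$$
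The claim follows on letting $K\to\infty$, since $\mathbb E|U|^2\ge\Lambda$.

*Step 3: a typical block.* Average over $k\in[H/4,H/2]$, with $5r\le H/4$. By Step 2 and (9), there is a link $k$ for which
$$e_k\le\frac{C\kappa}{r^2},\qquad \sum_{j=k}^{k+5r}e_j\le\frac{C\kappa}r,\qquad \sum_{j=k}^{k+5r}\mathbb E\Gamma_j\le Cr,$$
$$\sum_{i=0}^5\mathbb E\Gamma_{k+ir}\le C,\qquad \mathbb E(X_{k+5r}-X_k)\le Cr .$$
Let $m_i=X_{k+ir}(0)$ for $0\le i\le5$. Let $\mathcal G$ be the event that the following hold for all these $i$ and all $t\le\tau$:

- $M_{k+ir}(X(0))\le A$ and $m_5-m_0\le Ar$;
- $X(t)\in D_\varepsilon$ and $|X_{k+ir}(t)-m_i|\le s$;
- $\int_0^t\sum_{j=k}^{k+5r}\Gamma_j\le r^2$.

While the state is in $D_\varepsilon$, the maximal displacement of $X_{k+ir}$ has mean at most $C\tau+C\sqrt\tau\le Cs/A^2$. So Markov's inequality and Step 1 give $\mathbb P(\mathcal G)\ge0.99-C/A\ge0.98$.

The first condition implies that $m_{i+1}-m_i\ge4s$. It also implies that $m_0$ and $n-m_5$ are at least $H/(4A)$.

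*Step 4: replacing the policy on the block.* Let
$$\mathcal N=\{j:k<j<k+5r\},\qquad \mathcal J=\{j:k+r<j<k+4r\}.$$
No link outside $\mathcal N$ observes a position in $\mathcal J$. This is the only use of locality.

Define a policy $\pi'$ as follows. During the window, the links in $\mathcal N$ use $U_j=W_j(X)$ whenever $X\in D_{\varepsilon/4}$. In all other cases each link follows its rule under $\pi_B$. Let $P$ and $P'$ be the laws, under the two policies, of the seed, $t_0$, and the trajectory up to the end of the window.

For Bernoulli laws, the relative entropy satisfies $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$. If $p$ and $q$ correspond to controls $U$ and $U'$, with $U'$ bounded, then
$$\mathrm{KL}(p\|q)\le(1+o(1))\,h\,(U-U')^2. \tag{10}$$
The chain rule gives $\mathrm{KL}(P\|P')\le\tau\sum_{j\in\mathcal N}e_j+o(1)\le C\kappa$. By Pinsker's inequality, $P$ and $P'$ are within $0.01$ in total variation when $\kappa$ is small.

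*Step 5: smoothing the positions.* We now work under $P'$. For $j\in\mathcal J$ we construct a path $z_j$ that stays close to $X_j$ and has a square integrable velocity. For $1\le j\le H$ let
$$\ell_j=(1+g_{j-1}^{-2}+g_j^{-2})^{-1/2}.$$
Then $\ell_j\le\min(1,g_{j-1},g_j)$ and $\ell_j^{-2}\le2\Gamma_j$. For $j\in\mathcal J$ put $\theta_j=(z_j-x_j)/\ell_j$. When $|\theta_j|\le1$, its derivatives in $x$ satisfy $|\nabla\theta_j|\le C/\ell_j$ and $|\Delta\theta_j|\le C/\ell_j^2$.

Let $F(\theta)=-\log(1-\theta^2)$, so that $F''\le3+2F'^2$. Let $\mathcal L=\frac12\Delta+W\cdot\nabla$ act on $x$. Set $z_j(0)=X_j(0)$ and
$$z_j(t+h)=z_j(t)+ha_j(t),\qquad a_j=-\ell_j\,\mathcal L\theta_j-C_1F'(\theta_j)/\ell_j .$$
Let $\zeta$ be the first time at which a condition of $\mathcal G$ fails or some $F(\theta_j)$ exceeds a level $L$.

Before $\zeta$, the pair $(X,z)$ lies in a compact set near which all these functions are smooth. Moreover $\theta_j$ involves only positions in $\mathcal N$. So, up to $O(\beta^{-3})$, the mean increment of $F(\theta_j)$ is $h$ times
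$$-C_1F'^2\ell_j^{-2}+\tfrac12F''|\nabla\theta_j|^2\le(C-F'^2)\,\ell_j^{-2},$$
provided that $C_1$ is a large absolute constant. Summing over slots and using the third condition of $\mathcal G$, we get
$$\sum_{j\in\mathcal J}\mathbb E\Big[F(\theta_j(\zeta\wedge\tau))+\int_0^{\zeta\wedge\tau}F'(\theta_j)^2\ell_j^{-2}\Big]\le Cr^2 .$$
Also $a_j^2\le C(\Gamma_{j-1}+\Gamma_j+\Gamma_{j+1}+F'^2\ell_j^{-2})$. Taking $L$ large, we conclude that
$$P'(\zeta>\tau)\ge0.96,\qquad \mathbb E\int_0^{\zeta\wedge\tau}\sum_{j\in\mathcal J}a_j^2\le Cr^2. \tag{11}$$
Before $\zeta$ we have $|z_j-X_j|\le\ell_j$.

*Step 6: a cheap displacement.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[m_2-2s,m_3+2s]$ and vanishes outside $(m_1+s,m_4-s)$, with $|\chi'|\le C/s$ and $|\chi''|\le C/s^2$. Define
$$\delta_j(t)=\eta\,\frac t\tau\,\chi(z_j(t))\quad(j\in\mathcal J),\qquad \delta_j(t)=0\quad(j\notin\mathcal J).$$
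The velocity $\dot\delta(t)=(\delta(t+h)-\delta(t))/h$ is known at time $t$, and $|\dot\delta_j|\le\eta(1/\tau+C|a_j|/s)$. By (11),
$$\mathbb E\int_0^{\zeta\wedge\tau}|\dot\delta|^2\le C_A\eta^2. \tag{12}$$

We next estimate the change in the indices at a time $t<\zeta$. For $j\notin\mathcal J$ we have $\chi(X_j)=0$. Hence $|\delta_j-\eta(t/\tau)\chi(X_j)|\le C\eta\ell_j/s$ for every $j$. Put
$$q_{ij}=\frac{\delta_i-\delta_j}{X_i-X_j},\qquad q_i=\eta\,\frac t\tau\,\chi'(X_i).$$
Both are at most $C\eta/s\le\frac12$ in absolute value, so $X+\delta\in D_{\varepsilon/2}$. Moreover
$$|q_{ij}-q_i|\le C\eta\Big(\frac{|X_i-X_j|}{s^2}+\frac{\ell_i+\ell_j}{s|X_i-X_j|}\Big). \tag{13}$$
Let $G(q)=-q/(1+q)$. For $i\in\mathcal N\cup\{k\}$, Lemma 5(iii) gives
$$\Big|W_i(X+\delta)-W_i(X)-\sum_{j\ne i}\frac{G(q_{ij})}{X_i-X_j}\Big|\le\frac{C\eta A^2}H. \tag{14}$$

Fix $i\in\mathcal N$. A term with $j\notin\mathcal N$ vanishes unless $i\in\mathcal J$, and in that case $|X_i-X_j|\ge2s$. By Lemma 5(ii), these terms total at most $C\eta M_i/s$ in absolute value.

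For the terms with $j\in\mathcal N$ we use (13) and the bound
$$\sum_{j\ne i}\frac{\ell_i+\ell_j}{(X_i-X_j)^2}\le8M_i .$$
The part containing $\ell_i$ is bounded by Lemma 5(ii) with $a=\ell_i$. For the other part, $\ell_j$ is at most the gap adjacent to $j$ in the direction of $i$. The sum over each side of $i$ therefore telescopes to at most $2M_i$.

Writing $Z_i=\sum_{j\in\mathcal N\setminus\{i\}}(X_i-X_j)^{-1}$, we obtain
$$|W_i(X+\delta)-W_i(X)|\le C_A\frac\eta r\,\big(1+M_i+|Z_i|\big).$$
In $\sum_iZ_i^2$, the terms with three distinct indices cancel in triples. Hence
$$\sum_{i\in\mathcal N}Z_i^2=\sum_{i,j\in\mathcal N,\ i\ne j}(X_i-X_j)^{-2}\le C\sum_{i\in\mathcal N}M_i^2 .$$
The third condition of $\mathcal G$ now gives
$$\int_0^{\zeta\wedge\tau}\sum_{i\in\mathcal N}|W_i(X+\delta)-W_i(X)|^2\le C_A\eta^2. \tag{15}$$

Finally take $i=k$ and $t=\tau<\zeta$. The $j$th term of the sum in (14) equals
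$$\frac{\delta_j}{(X_j-X_k)(X_j-X_k+\delta_j)}\ \ge\ 0 .$$
For $k+2r\le j\le k+3r$ we have $\delta_j=\eta$, and both factors in the denominator are at most $2Ar$. So, for large $C_0$,
$$W_k(X+\delta)-W_k(X)\ge d:=\frac{\eta}{8A^2r}\qquad\text{at time }\tau. \tag{16}$$

*Step 7: two indistinguishable trajectories.* Let $X$ have law $P'$. We construct a second trajectory $\tilde X$ with the same seed, the same $t_0$, and the same past up to $t_0$. Let $\zeta'$ be the minimum of $\zeta$ and the first time at which $|\tilde X-X-\delta|>\beta^{-1/4}$.

- Before $\zeta'$, links outside $\mathcal J$ have the same deliveries in both trajectories.
- Before $\zeta'$, a link $j\in\mathcal J$ uses the control $W_j(X)+\dot\delta_j$ in the second trajectory. Its deliveries in the two trajectories are generated from one uniform random variable per slot.
- From $\zeta'$ onward, $\tilde X$ follows $\pi'$ on its own history.

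Stopped at $\zeta'\wedge\tau$, the process $\tilde X-X-\delta$ is a martingale. Its variance per slot is $O(\beta^{-3})$, because the deliveries differ with probability $O(1/\beta)$. Doob's inequality and (11) give $\mathbb P(\zeta'>\tau)\ge0.95$ for large $B$.

Let $\tilde P$ be the law of the second trajectory, together with the seed and $t_0$. Before $\zeta'$, a link outside $\mathcal N$ has the same observations in both trajectories. It therefore uses exactly the probability that $\pi'$ prescribes for $\tilde X$. For a link $i\in\mathcal N$, the policy $\pi'$ prescribes $W_i(\tilde X)=W_i(X+\delta)+o(1)$, since $\tilde X\in D_{\varepsilon/4}$. The chain rule and convexity of relative entropy, with (10), (12) and (15), give
$$\mathrm{KL}(\tilde P\|P')\le\mathbb E\int_0^{\zeta'\wedge\tau}\sum_{i\in\mathcal N}\big(W_i(X)+\dot\delta_i-W_i(X+\delta)\big)^2+o(1)\le C_A\eta^2+o(1).$$
Fix $\eta$ so that $\tilde P$ and $P'$ are within $0.01$ in total variation.

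Consider the event
$$\mathcal T=\big\{X(\tau)\in D_{\varepsilon/4},\ \ |U_k(\tau)-W_k(X(\tau))|\le d/3\big\}.$$
Steps 1 and 3 give $P(\mathcal T)\ge0.99-9e_k/d^2-o(1)$. Since $e_k/d^2\le C_A\kappa/\eta^2$, this is at least $0.98$ for small $\kappa$. Hence $P'(\mathcal T)\ge0.97$ and $\tilde P(\mathcal T)\ge0.96$.

With positive probability, then, $\zeta'>\tau$ and both trajectories belong to $\mathcal T$. Link $k$ has the same observations in both, so it chooses the same $U_k(\tau)$. Its two indices thus differ by at most $2d/3$. By (16) they differ by at least $d-o(1)$, which is a contradiction. ∎

Theorems 2 and 3 together give the inverse-square law.

**Corollary 1.** Under the assumptions of Section II, there are positive constants $C_0,\kappa_1,\kappa_2$, depending only on $c(\cdot)$ and $T$, such that for all $r\ge1$ and $H\ge\max(C_0r,r^2)$,
$$1+\frac{\kappa_1}{r^2}\le\liminf_{B\to\infty}\frac{V_r^{\rm hop}}{V^\star}\le\limsup_{B\to\infty}\frac{V_r^{\rm node}}{V^\star}\le1+\frac{\kappa_2}{r^2}.$$

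## VIII. Extensions

*Multiple Clients.* Suppose that clients are coupled only through a constraint on the total average power. As in [1], the Lagrangian at a given price of power splits into one problem per client. Our results apply to each of these problems that satisfies the assumptions of Section II.

*Open Cases.* We have not determined the leading constant in Corollary 1. When $r$ lies between $\sqrt H$ and $H/C_0$, the term of order $1/H$ in Theorem 2 leaves a gap between our bounds. The proofs use identical links and a strictly convex power cost. They do not cover unequal links, finitely many power levels, quality adaptation or Markov fading.
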